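\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\SEP}{\operatorname{SEP}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\braket}[2]{\langle #1,#2\rangle}
\newcommand{\ketbra}[1]{\lvert #1\rangle\langle #1\rvert}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\ot}{\otimes}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
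\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Succinct Descriptions of Pure States Certified by\\
Unentangled Proofs via Argmax Centering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every pure state that an efficient verifier can synthesize
from unentangled proofs, with inverse-polynomial gap, can be synthesized
with nearly the same fidelity in polynomial space from polynomial advice.

This follows from a theorem about all verifiers.  Take $p$ unentangled
proofs and an output register, each of dimension at most $d$.  The
$\eta$-basin of a witness is the connected set of witnesses around it
whose acceptance probability is smaller by at most $\eta$.  We compute a
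list of
\[
 \exp\bigl(\poly(p,\log d,1/\eta,1/\epsilon)\bigr)
\]
matrices such that every basin has an average output within
Hilbert--Schmidt distance $\epsilon$ of the list.  The measurement is
arbitrary, and the witnesses need not be unique, isolated, or few.  The
proof replaces a basin by the center of an argmax family of mutually
repelling witnesses, and then clones that center.  We derive three
consequences.
\begin{enumerate}
\item For pure targets,
$\mathrm{stateQMA}(2)\subseteq\mathrm{statePSPACE}/\mathrm{poly}$, with an
inverse-polynomial loss in fidelity.
\item If, on each satisfiable instance of an NEXP-hard gap constraint
system, an efficient verifier outputs a state close to a fixed satisfying
assignment throughout one basin of inverse-polynomial depth, then
$\mathrm{NEXP}=\mathrm{PSPACE}$.
\item If one of the two factors keeps fidelity $\theta$ with a fixed
vector throughout the $\eta$-basin of an optimum, then Best Separable
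State can be approximated within a factor $\theta$ and additive error
$\epsilon$ in time $\exp(\poly(\log d,1/\eta,1/\epsilon))$.
\end{enumerate}
The theorem gives no information on outputs of very small purity, and it
does not bound the decision class $\mathrm{QMA}(2)$.  Separately, we prove
a dimension-free Hilbert--Schmidt de Finetti theorem for exchangeable
states with the optimal rate $O(N^{-1/2})$, answering a question of
Jeronimo, Wu, and Xu.
\end{abstract}

\newpage
\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction and main results}

\subsection{Background}

A promise that two quantum proofs are unentangled lets a verifier impose
nonlinear conditions on a state.  How much this can achieve is a central
question of quantum complexity theory.  For decision problems it is the
question of where $\mathrm{QMA}(2)$ lies between QMA and
NEXP~\cite{ABDFS09,HM13}.  The underlying optimization problem is Best
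Separable State (BSS): given $0\preceq M\preceq I$ on $\C^d\ot\C^d$,
approximate
\[
 h_{\SEP}(M):=\max_{\norm x=\norm y=1}\bra{x\ot y}M\ket{x\ot y}.
\]

Jeronimo, Wu, and Xu~\cite{JWX26} proved that $N$ bosons have a two-site
marginal within $O(\sqrt d/N)$ of a separable state.  They deduced an
$\exp(\widetilde O(\sqrt d))$ algorithm for constant-gap BSS, extending
the perfect-completeness algorithm of Barak, Kothari, and
Steurer~\cite{BKS17}.  Their de Finetti rate is optimal.  Bostanci et
al.~\cite{BGH26} then showed that a disentangler of small constant error
needs $\Omega(\sqrt d)$ input qubits.  Symmetry alone therefore cannot
replace unentanglement at a cost polylogarithmic in $d$.  That cost is
attainable for restricted measurements, such as one-way
LOCC~\cite{BCY11,BH13}.

A verifier can also be asked to produce a state.  Rosenthal and
Yuen~\cite{RY22} introduced this version of proof systems and showed that
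entangled provers can certify every computable family of states.  With
one prover and interaction, the certifiable states are those preparable in
polynomial space~\cite{RY22,MY23}.  Delavenne, Le Gall, Liu, and
Miyamoto~\cite{DLLM23} studied a single noninteractive proof.  For
unentangled proofs, the direct upper bound is a search over all witnesses
in exponential space.

The state problem bears on the decision problem.  The protocols of Blier
and Tapp~\cite{BT12} and of Jeronimo and Wu~\cite{JW23} force the proofs
to encode an exponentially long assignment in a pure state, and then
check the assignment.  The first has a gap exponentially small in the
number of qubits, and the second assumes nonnegative amplitudes.
Alrabiah, Arunachalam, Grewal, and Wright~\cite{AAGW26} ruled out
low-degree phase states as encodings for an unrestricted protocol, by a
lower bound on the copies needed to test them.  Jeronimo, Magrafta, Slote,
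and Wu~\cite{JMSW24} showed that one general proof does not substantially
reduce the copies needed to test a property.  These results are
information-theoretic.  They leave open whether unentangled provers can
certify a single state that is computationally hard to describe.

We show that, for pure states and inverse-polynomial gap, they cannot go
beyond polynomial space with polynomial advice.

\subsection{Our results}

\subsubsection{A succinct list for every verifier}

A \emph{witness} is a product $w=x_1\ot\cdots\ot x_p$ of unit vectors.  A
\emph{verifier} receives $t$ copies of $w$.  It consists of an accepting
operator $0\preceq M\preceq I$ and an output channel $\Lambda$.  Each of
the $p$ factors and the output has dimension at most $d$.  Write
\[
 f(w):=\bra{w^{\ot t}}M\ket{w^{\ot t}},
 \qquad
 \rho(w):=\Lambda\bigl(\ketbra w^{\ot t}\bigr).
\]
The setting of $\mathrm{QMA}(2)$ is $p=2$ and $t=1$.  The
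\emph{$\eta$-basin} $\cB_\eta(w_0)$ is the connected component of
$\{w:f(w)\ge f(w_0)-\eta\}$ that contains $w_0$.  We call $\eta$ its
\emph{depth}.

A list $(X_a)_{a\in\{0,1\}^\ell}$ of matrices is \emph{$\ell$-succinct} if
a fixed deterministic algorithm computes $X_a$ from $a$ in space
$\poly(\ell)$, given read access to the entries of the input matrices.
The whole list can then be printed in time $\exp(\poly(\ell))$.

\begin{theorem}[Succinct centers; proved in Section~\ref{sec:center}]
\label{thm:main}
For every verifier and all $\eta,\epsilon\in(0,1)$, there is a
$\poly(p,t,\log d,1/\eta,1/\epsilon)$-succinct list of positive
semidefinite matrices of trace at most one with the following property.
For every witness $w_0$, there are $w_1,\ldots,w_s\in\cB_\eta(w_0)$ and a
matrix $X$ on the list such that
\[
 \Bigl\|X-\frac1s\sum_{i=1}^s\rho(w_i)\Bigr\|_2\le\epsilon.
\]
In particular, if a unit vector $v$ satisfies
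$\bra v\rho(w)\ket v\ge\theta$ throughout a basin, then
$\bra vX\ket v\ge\theta-\epsilon$ for some $X$ on the list.
\end{theorem}

A basin may contain doubly exponentially many nearly orthogonal
witnesses, and the algorithm is not required to find any of them.  It
recovers only what their outputs have in common.  The list cannot have
polynomial size: Remark~\ref{rem:size} gives a lower bound of
$\exp(\Omega(\log^2d))$ with all other parameters constant.

\subsubsection{Applications}

\paragraph{State synthesis.}
Say that pure states $(\psi_n)$ are in $\mathrm{stateQMA}(2)$ \emph{with
fidelity $\theta$} if a uniform polynomial-size circuit, acting on
unentangled proofs and returning an accept bit and a register, behaves as
follows.  Some witness is accepted with probability at least $\alpha$.
Every witness accepted with probability at least $\beta$ yields,
conditioned on acceptance, a state of fidelity at least $\theta$ with
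$\psi_n$.  We require $\alpha-\beta\ge1/\poly(n)$ and allow polynomially
many proofs.

\begin{theorem}[State synthesis; proved in Subsection~\ref{sec:synthesis}]
\label{thm:synthesis}
Let $(\psi_n)$ be pure states in $\mathrm{stateQMA}(2)$ with fidelity
$\theta$, and let $\epsilon\ge1/\poly(n)$.  A polynomial-space algorithm
with polynomial advice computes the entries of density matrices $\tau_n$
with $\bra{\psi_n}\tau_n\ket{\psi_n}\ge\theta-\epsilon$.
\end{theorem}

Given such an algorithm, one prepares a purification of $\tau_n$ qubit by
qubit in quantum polynomial space.  This is the sense in which
$\mathrm{stateQMA}(2)\subseteq\mathrm{statePSPACE}/\mathrm{poly}$.  The
theorem is meaningful down to inverse-polynomial $\theta$.

\paragraph{Extracting assignments.}
A succinct constraint system has exponentially many Boolean variables and
constraints of arity $q$, described by a circuit.  Its $\gamma$-gap
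problem is to distinguish satisfiable instances from those in which every
assignment violates at least a fraction $\gamma$ of the constraints.  For
suitable constants this is NEXP-hard~\cite{BFL91,ALMSS98}.  Let $\pi_i$ be
the fraction of all variable occurrences that belong to variable $i$.  The
\emph{assignment state} of $z$ is
$\psi_z:=\sum_i\sqrt{\pi_i}\,\ket{i,z_i}$.

\begin{theorem}[Extraction; proved in Subsection~\ref{sec:extraction}]
\label{thm:extraction}
Fix constants $q$, $\gamma$, and $0<\delta<\gamma/(4q)$.  Suppose that each
instance is assigned a uniform polynomial-size verifier.  Suppose also
that every satisfiable instance has a satisfying assignment $z$ and a
basin of inverse-polynomial depth on which
$\bra{\psi_z}\rho(w)\ket{\psi_z}\ge1-\delta$.  Then the $\gamma$-gap
problem is in $\mathrm{PSPACE}$.
\end{theorem}

Nothing is assumed about how the proofs encode $z$, or about any auxiliary
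registers they carry.

\paragraph{Best Separable State.}
For BSS it suffices to constrain one of the two factors, and the
constraint may be weak.

\begin{theorem}[BSS with one anchored factor; proved in
Subsection~\ref{sec:bss}]
\label{thm:bss}
Let $0\preceq M\preceq I$ be explicitly given on $\C^d\ot\C^d$.  Suppose
that for some unknown unit vector $v$, every $x\ot y$ in the $\eta$-basin
of some optimal product vector has $\abs{\braket vx}^2\ge\theta$.  Then a
product vector of value at least $\theta\,h_{\SEP}(M)-\epsilon$ can be
found deterministically in time $\exp(\poly(\log d,1/\eta,1/\epsilon))$,
up to a factor polynomial in the input length.
\end{theorem}

\subsubsection{A dimension-free theorem for exchangeable states}

Jeronimo, Wu, and Xu proved a dimension-free Hilbert--Schmidt de Finetti
theorem for bosons, and asked whether one holds for all exchangeable
states~\cite{JWX26}.  A short argument, independent of
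Theorem~\ref{thm:main}, gives a positive answer.

\begin{theorem}[Exchangeable Hilbert--Schmidt de Finetti bound; proved in
Section~\ref{sec:hs}]
\label{thm:hs}
For every permutation-invariant state $\rho_N$ on $(\C^d)^{\ot N}$ with
$N\ge2$, there is a probability measure $\mu$ on density matrices with
\[
 \Bigl\|\rho_N^{(2)}-\int\sigma^{\ot2}\,d\mu(\sigma)\Bigr\|_2
 \le\sqrt{\frac3{N-1}}.
\]
\end{theorem}

\subsubsection{What is not proved}

We do not obtain a quasi-polynomial algorithm for general BSS or a new
upper bound on the decision class $\mathrm{QMA}(2)$.  A state of very
small purity is close to zero in Hilbert--Schmidt norm, so
Theorem~\ref{thm:main} is empty for a basin whose outputs average to such
a state.  The list may also contain matrices that belong to no basin,
which is why Theorem~\ref{thm:synthesis} uses advice.  The exponents in
our polynomials are large, and we have not optimized them.

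\subsection{Technical overview}

\paragraph{Cloning exposes entropy.}
Suppose an algorithm holds a hypothesis $\sigma$ for many copies of an
unknown vector $u_0$.  The Petz recovery map of $\sigma$ turns $L$ copies
into $L+k$ imperfect ones.  After polynomially many hints, $\sigma$
predicts certain statistics of this cloner on the true input.  Three
facts follow.  The cloner damages only a small fraction of the sites.  It
preserves the expectations of prescribed few-site observables.  Finally,
its output on the pure true input has entropy at least about $k$ times
the conditional entropy per site of $\sigma$.  This entropy has to be
stored in damaged sites.

\paragraph{Entangled perturbations of a maximum.}
Suppose next that a combination of the preserved observables has a local
maximum at the true input, and falls quadratically when $u_0$ leaves a
small subspace.  We call this \emph{stiffness}.  A product perturbation
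that preserves the observables cannot move $u_0$ out of the subspace.  The
cloner's output is entangled, so we need the same conclusion for bosonic
states.  The difficult term is the one that creates two excitations at
once.  It is the pairing at the heart of argmax rounding~\cite{JWX26},
where it costs a factor $\sqrt d$.  Near a known product state, we control
it by its Hilbert--Schmidt norm and lose no dimension factor.  Hence
$\sigma$ has little entropy per site, and $u_0$ can be decoded from it.

\paragraph{The argmax center.}
An arbitrary verifier is not stiff, so we manufacture stiffness.  Choose
$s$ witnesses in the basin to maximize
\[
 \frac1s\sum_if(w_i)-\lambda\Bigl\|\frac1s\sum_i\rho(w_i)\Bigr\|_2^2.
\]
The penalty makes their outputs repel.  Each witness may still have many
free directions, but the average output is stiff up to an error $1/s$
times the average squared displacement of the witnesses.  We take $u_0$ to
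be an eigenvector of this average.  We give the cloner far fewer copies of
the witnesses than the number $k$ of sites it must add.  The witnesses
then cannot absorb the entropy, however complicated they are.

\section{Preliminaries}

Hilbert spaces are finite-dimensional, logarithms are natural, and
$d\ge3$.  We write $\norm X_p$ for Schatten norms, $S(\rho)$ for entropy,
$S(\rho\|\sigma)$ for relative entropy, and
$F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1^2$ for fidelity.  Powers and
logarithms of a state are taken on its support.  We use data processing
and strong subadditivity freely.

\subsection{Recovery maps}

For a state $\sigma_{EV}$ and $y\in\mathbb R$, define a channel on the
support of $\sigma_E$ by
\begin{equation}
 \cR_y(X):=\sigma_{EV}^{(1+iy)/2}
 \Bigl(\sigma_E^{-(1+iy)/2}X\sigma_E^{-(1-iy)/2}\ot I_V\Bigr)
 \sigma_{EV}^{(1-iy)/2}.
 \label{eq:petz}
\end{equation}
It maps $\sigma_E$ to $\sigma_{EV}$, and it maps pure states to states of
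rank at most $\dim V$.  Let $\cR:=\E_y\cR_y$, where $y$ has density
$\frac\pi2(1+\cosh\pi y)^{-1}$.  We use the following form of the
Fawzi--Renner theorem~\cite{FR15}.

\begin{fact}[Universal recovery~\cite{JRSWW18}]
\label{fact:recovery}
Every extension $\sigma_{CEV}$ satisfies
$F\bigl(\sigma_{CEV},\cR(\sigma_{CE})\bigr)\ge e^{-I(C:V|E)_\sigma}$.
\end{fact}

\subsection{Symmetric matrices and designs}

\begin{fact}[Takagi decomposition~\cite{HJ12}]
\label{fact:takagi}
If $B=B^{\mathsf T}$, then some orthonormal basis $(e_j)$ satisfies
$\norm B_1=\sum_j\abs{e_j^{\mathsf T}Be_j}$.
\end{fact}

\begin{fact}[Stabilizer states~\cite{KG15}]
\label{fact:design}
If $d$ is a power of two, the $\exp(\Theta(\log^2d))$ stabilizer states in
$\C^d$ form a $3$-design.  That is, for $j\le3$, the average of
$\ketbra x^{\ot j}$ is the sum of all permutation operators on $j$ sites
divided by $d(d+1)\cdots(d+j-1)$.
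\end{fact}

\section{Succinct descriptions of stiff configurations}
\label{sec:stiff}

A \emph{configuration} is a product $U=u_0\ot\cdots\ot u_m$ of unit vectors
$u_i\in\cH_i$, where $m\ge1$ and $\dim\cH_i\le d$.  \emph{Register} $i$
consists of copies of $\cH_i$, called \emph{sites}.  For an operator $G$
on $t$ sites of each register, put
$G(U):=\bra{U^{\ot t}}G\ket{U^{\ot t}}$.

Fix Hermitian operators $M_1,\ldots,M_r$ of this kind, each of norm at
most one.  A configuration $U$ is \emph{$(K,\kappa)$-stiff} if there are
reals $\abs{c_a}\le K$ and a projector $P$ on $\cH_0$ of rank at most $K$,
with $Pu_0=u_0$, such that every $U'$ near $U$ satisfies
\begin{equation}
 \norm{(I-P)u_0'}^2
 \le\sum_{a=1}^rc_a\bigl(M_a(U)-M_a(U')\bigr)
 +\frac\kappa m\sum_{i=1}^m\bigl(1-\abs{\braket{u_i}{u_i'}}^2\bigr).
 \label{eq:stiff}
\end{equation}
The neighborhood may be arbitrarily small.  The algorithm knows the $M_a$,
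but not $P$ or the $c_a$.

\begin{theorem}[Stiff vectors are succinct]
\label{thm:stiff}
For every $K\ge1$ and $\epsilon\in(0,1)$, there is a
$\poly(m,t,r,K,\log d,1/\epsilon)$-succinct list of density matrices on
$\cH_0$ with the following property.  For every
$(K,\epsilon/\log^2d)$-stiff configuration $U$, some $\tau$ on the list
satisfies $\bra{u_0}\tau\ket{u_0}\ge1-24\sqrt\epsilon$.
\end{theorem}

The proof has four steps.  We extend local maximality to bosonic states,
construct a hypothesis from few hints, bound its entropy by cloning, and
decode $u_0$.

\subsection{Entangled perturbations of a local maximum}

Fix $U$.  For a site $x$ of register $i$, let $Q_x$ be $I-\ketbra{u_i}$ on
that site.  We call this outcome a \emph{defect}.  For a set $\cI$ of
sites, put $Q_\cI:=\prod_{x\in\cI}Q_x$.  The next lemma is a finite form of
the Bogoliubov expansion; compare~\cite{LNSS15}.

\begin{lemma}[Dimension-free stability]
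\label{lem:stability}
Let $G$ be Hermitian on $t$ sites of each register, with
$\norm G_\infty\le1$, and put $T:=t(m+1)$.  Suppose that $G(U)=0$ and that
$G(U')\le0$ near $U$.  Let $\omega\succeq0$ have trace at most one and be
supported on $\bigotimes_i\Sym^{n_i}\cH_i$, where
$n_i\ge n\ge\max\{t,2\}$.  If $0<\beta\le1$ and
$\Tr(\omega Q_\cI)\le\beta^{\abs\cI}$ whenever $\abs\cI\le T$, then
\[
 \Tr(\omega G)\le C\,T^3\bigl(\beta^{3/2}+n^{-1/2}\bigr)
\]
for a universal constant $C$.
\end{lemma}

\begin{proof}
We may assume $T\sqrt\beta\le1$.

\medskip\noindent\textbf{Expansion by order.}
At a site with reference vector $u$, every operator splits as
\[
 X=\bra uX\ket u\,I+QX\ketbra u+\ketbra uXQ
 +Q\bigl(X-\bra uX\ket u\,I\bigr)Q.
\]
The four linear maps on the right have completely bounded norms at most
$1,1,1,2$.  Applying them at all $T$ sites gives
$G=\sum_{\cI,\cJ}G_{\cI,\cJ}$.  Here $G_{\cI,\cJ}$ acts trivially outside
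$\cI\cup\cJ$, equals $Q_\cI G_{\cI,\cJ}Q_\cJ$, and has norm at most
$2^{\abs{\cI\cap\cJ}}$.  Call $\abs\cI+\abs\cJ$ its \emph{order}.  By
Cauchy--Schwarz, a term of order $j$ has expectation at most
$(2\beta)^{j/2}$ in absolute value.  There are $\binom{2T}j$ such terms.
The terms of order at least three therefore contribute
$O(T^3\beta^{3/2})$.

Let $(e_\mu)$ be the union of orthonormal bases of the spaces $u_i^\perp$.
For small $z=(z_i)\in\bigoplus_iu_i^\perp$, let $U(z)$ have factors
$\sqrt{1-\norm{z_i}^2}\,u_i+z_i$.  A term of order $j$ contributes
$O(\norm z^j)$ to $G(U(z))$, and $\ket{u_i}\bra{e_\mu}$ has expectation
$z_\mu+O(\norm z^3)$.

The term of order zero is $G(U)=0$.  The linear part of $G(U(z))$ vanishes
at a local maximum.  Thus, within each register, the one-site operators of
order one sum to zero when moved to a common site.  They contribute
nothing to $\Tr(\omega G)$, since the sites of a register have equal
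marginals.  The terms of order two give
\[
 G(U(z))=z^\dagger Az+\Re\bigl(z^{\mathsf T}Bz\bigr)+O(\norm z^3),
 \qquad A=A^\dagger,\quad B=B^{\mathsf T}.
\]
Varying the phase of $z$ shows that
\begin{equation}
 z^\dagger Az+\abs{z^{\mathsf T}Bz}\le0\qquad\text{for all }z.
 \label{eq:hessian}
\end{equation}
The matrix $B$ comes from the terms $G_{\emptyset,\{x,x'\}}$ and their
adjoints.  Each such term is $\ket{u_i\ot u_{i'}}\bra\zeta$ with
$\norm\zeta\le1$.  Hence $\norm B_2\le T^2$.

\medskip\noindent\textbf{Collective operators.}
For $e_\mu\in u_i^\perp$, let $b_\mu$ be the average of
$\ket{u_i}\bra{e_\mu}$ over the first $n$ sites of register $i$.  Define
\[
 \Gamma_{\mu\nu}:=\Tr(\omega\,b_\mu^\dagger b_\nu),
 \qquad
 \Theta_{\mu\nu}:=\Tr(\omega\,b_\mu b_\nu).
\]
Then $\Gamma\succeq0$, and $\Tr\Gamma\le m+1\le T$ by convexity.

Consider a one-site term of order two, say $Y_x=Q_xY_xQ_x$, and choose
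another site $x'$ in its register.  Multiplying $Y_x$ by $I-Q_{x'}$ changes
its expectation by at most $2\beta^2$.  Multiplying next by the swap of
$x$ and $x'$ changes nothing, because $\omega$ is bosonic.  The result is
$\sum Y_{\mu\nu}\ket{e_\mu}\bra{u_i}_x\ot\ket{u_i}\bra{e_\nu}_{x'}$.

Now every term of order two involves two distinct sites.  Replace these by
independent uniform sites among the first $n$ of their registers.  The two
sites coincide with probability at most $1/n$, and the operator then has
norm at most two.  We conclude that
\begin{equation}
 \Tr(\omega G)=\Tr(A\overline\Gamma)+\Re\Tr(B\Theta)
 +O\bigl(T^3\beta^{3/2}+T^2/n\bigr).
 \label{eq:quadratic}
\end{equation}

\medskip\noindent\textbf{The pair term.}
Put $b(\xi):=\sum_\mu\xi_\mu b_\mu$.  Operators on different sites
commute, so $[b(\xi),b(\xi)^\dagger]\preceq\norm\xi^2I/n$.  Let $\phi$
purify $\omega$, and define linear maps
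\[
 X\xi:=\sum_\mu\xi_\mu b_\mu\phi,
 \qquad
 X'\xi:=\sum_\mu\xi_\mu b_\mu^\dagger\phi.
\]
They satisfy $X^\dagger X=\Gamma$,
$X'^\dagger X'\preceq\overline\Gamma+I/n$, and $X'^\dagger X=\Theta$.
Hence $\Theta=(\overline\Gamma+I/n)^{1/2}J\Gamma^{1/2}$ for a contraction
$J$.  Put $\Sigma:=\overline\Gamma^{1/2}$, so that
$\Sigma^{\mathsf T}=\Gamma^{1/2}$.  Then
\[
 \norm{\Theta-\Sigma J\Sigma^{\mathsf T}}_2
 \le n^{-1/2}\bigl\|\Gamma^{1/2}\bigr\|_2\le\sqrt{T/n}.
\]
Apply Fact~\ref{fact:takagi} to $\Sigma^{\mathsf T}B\Sigma$, and apply
\eqref{eq:hessian} to the images under $\Sigma$ of the resulting basis
vectors.  This gives
\[
 \abs{\Tr(B\Sigma J\Sigma^{\mathsf T})}
 \le\norm{\Sigma^{\mathsf T}B\Sigma}_1
 \le-\Tr(A\overline\Gamma).
\]
The first two terms of \eqref{eq:quadratic} thus sum to at most
$\norm B_2\sqrt{T/n}\le T^3/\sqrt n$.
\end{proof}

\subsection{A calibrated hypothesis}
\label{sec:calibration}

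In the rest of this section, $O^*(\cdot)$ hides a fixed polynomial in
$m,t,r,K,\log d$.  Let $R:=\lceil(2mtrK\log d/\epsilon)^{C_0}\rceil$, where
the universal constant $C_0$ is large enough that every quantity
$O^*(1/R)$ below is at most $\epsilon$.  Set
\begin{equation}
 q:=R^4,\qquad n:=R^{12},\qquad k:=R^{13},\qquad N:=R^{19},
 \qquad D:=d^{2N}.
 \label{eq:parameters}
\end{equation}
The true state is the projector $\Psi$ onto
\[
 u_0^{\ot N}\ot\bigotimes_{i=1}^mu_i^{\ot(n+1)}
 \ \in\
 \cK:=\Sym^N\cH_0\ot\bigotimes_{i=1}^m\Sym^{n+1}\cH_i.
\]
Note that $\dim\cK\le D$.  A \emph{hypothesis} is a state on $\cK$ of the
form
\begin{equation}
 \sigma=\Bigl(1-\frac1D\Bigr)\frac{e^H}{\Tr e^H}
 +\frac1D\,\frac{I_\cK}{\dim\cK},
 \label{eq:hypothesis}
\end{equation}
with $H$ Hermitian on $\cK$.  Each marginal of $\sigma$ is supported on the
corresponding product of symmetric subspaces, and its eigenvalues there
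are at least $D^{-2}$.

Let $C_i$ be the last site of register $i$.  Let $Z$ consist of the first
$n$ sites of each of the registers $1,\ldots,m$.  A \emph{scale} is a
number $L=(R^5+j)k$ with $0\le j<R^5$.  At scale $L$, let $E$ be the first
$L$ sites of register $0$, and let $V$ be the next $k$.  Since
$L+k\le2R^{18}<N$, neither contains $C_0$.  Let $\cR_y$ and $\cR$ be the
recovery maps \eqref{eq:petz} of $\sigma$ from $EZ$ to $EVZ$.

The \emph{tests} of $\sigma$ are the following operators, formed at every
scale and compressed to $\cK$.
\begin{enumerate}
\item[(T1)] $\cR^\dagger(I-F_i)$ for $0\le i\le m$, where $F_i$ swaps $C_i$
with the first site of register $i$.
\item[(T2)] $\cR^\dagger(M_a^{\ot j})-M_a^{\ot j}$ for $1\le a\le r$ and
$j\in\{1,2\}$.  Here $M_a^{\ot j}$ acts on the first $jt$ sites of each
register.
\item[(T3)] $\log\sigma_{EZ}-\cR^\dagger(\log\sigma_{EVZ})$.
\item[(T4)] $-\log\sigma$.
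\end{enumerate}
Every test has norm at most $W:=\lceil4\log D\rceil$.  We call $\sigma$
\emph{calibrated} to $U$ if $\abs{\Tr O(\Psi-\sigma)}\le1/n$ for every test
$O$ of $\sigma$.

The construction below is the matrix multiplicative weights update, as in
online learning of quantum states~\cite{ACHKN18}.  Letting the tests depend
on the hypothesis follows the pattern of regularity
arguments~\cite{TTV09}.

\begin{lemma}[Calibration from few hints]
\label{lem:calibration}
There is a $\poly(R)$-succinct list of Hermitian matrices $H$ such that,
for every configuration $U$, one of the hypotheses \eqref{eq:hypothesis}
is calibrated to $U$.
\end{lemma}

\begin{proof}
Start with $H=0$.  If $\sigma$ is not calibrated, then a test or its
negative, say $O$, has $\Tr O(\Psi-\sigma)>1/n$.  The next hint names this
test and the sign.  Compute a Hermitian $\widetilde O$ on $\cK$, with
rational entries, such that
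$\|\widetilde O-O\|_\infty\le1/(8n)$.  Add $\gamma\widetilde O$ to $H$,
where $\gamma:=1/(32nW^2)$.

Put $\sigma^\circ:=e^H/\Tr e^H$.  Since $2W/D\le1/(2n)$, we have
$\Tr\widetilde O(\Psi-\sigma^\circ)\ge1/(4n)$.  Consider the potential
\[
 S(\Psi\|\sigma^\circ)=\log\Tr e^H-\Tr(\Psi H)\ge0.
\]
Initially it is at most $\log D$.  By the Golden--Thompson inequality and
$e^x\le1+x+x^2$ for $\abs x\le1$, one update changes it by at most
\[
 \log\Tr\bigl(\sigma^\circ e^{\gamma\widetilde O}\bigr)
 -\gamma\Tr(\Psi\widetilde O)
 \le-\frac\gamma{4n}+4\gamma^2W^2=-\frac\gamma{8n}.
\]
The process stops after $\poly(R)$ rounds.  The hints determine $H$, and
Appendix~\ref{app:space} shows how to compute it in space $\poly(R)$.
\end{proof}

\subsection{Bounding the entropy}

Recovery maps were used to produce approximate extra copies by Li and
Winter~\cite{LW18}, and choosing a scale by the chain rule is standard in
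monogamy arguments~\cite{BCY11,BH13}.  Here we apply the recovery map of
the hypothesis to the true pure state and estimate the entropy it creates.

\begin{proposition}[Stiffness forces a small entropy rate]
\label{prop:entropy}
If $U$ is $(K,\kappa)$-stiff with $\kappa=\epsilon/\log^2d$, and $\sigma$
is calibrated to $U$, then $S(\Psi\|\sigma)\le22\epsilon N$.
\end{proposition}

\begin{proof}
\textbf{Choosing the scale.}
Put $I_i:=I(C_i:V|EZ)_\sigma$.  By the chain rule, the sum of $I_i$ over
the $R^5$ scales is at most $2\log d$.  Fix a scale at which
\[
 I_0+\frac1m\sum_{i=1}^mI_i\le\frac{4\log d}{R^5}.
\]
Define $\omega_y:=\cR_y(\Psi_{EZ})$ and $\omega:=\E_y\omega_y$.  These
states are bosonic in each register.

Let $\beta_i$ be the probability of a defect at a site of register $i$ in
$\omega$.  The state $\sigma_{C_iEVZ}$ passes the test $(I+F_i)/2$ with
certainty.  By Fact~\ref{fact:recovery}, the state $\cR(\sigma_{C_iEZ})$
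passes it with probability at least $1-I_i$.  Thus (T1) has expectation at
most $2I_i$ in $\sigma$.  In $\Psi$, the site $C_i$ holds $u_i$ and is
untouched, so the expectation is $\beta_i$.  Calibration gives
$\beta_i\le2I_i+1/n$, and therefore
\begin{equation}
 \beta_0+\frac1m\sum_{i=1}^m\beta_i\le\frac{9\log d}{R^5}.
 \label{eq:defects}
\end{equation}

\medskip\noindent\textbf{Removing heavily damaged outputs.}
The bound \eqref{eq:defects} allows rare outputs with many defects.  Let
$\Pi$ project onto the event that the first $q$ sites of every register
have no defect.  A union bound gives
\begin{equation}
 \Tr\bigl(\omega(I-\Pi)\bigr)\le q\sum_{i=0}^m\beta_i=O^*(1/R).
 \label{eq:rejection}
\end{equation}
Let $\omega'$ be the marginal of $\Pi\omega\Pi$ on the remaining sites.  It
is bosonic, with at least $n/2$ sites in each register.

Let $\cI$ be a set of at most $T:=t(m+1)$ remaining sites, with $j_i$ in
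register $i$.  Among these sites and the first $q$ of each register, there
are $\prod_i\binom{q+j_i}{j_i}$ defect patterns having exactly $j_i$
defects in register $i$.  They are disjoint events of equal probability in
$\omega$.  Hence
\begin{equation}
 \Tr(\omega'Q_\cI)\le\prod_i\binom{q+j_i}{j_i}^{-1}\le(T/q)^{\abs\cI}.
 \label{eq:filtered}
\end{equation}

\medskip\noindent\textbf{The observables survive.}
Put $Y:=M_a-M_a(U)I$.  The tests (T2) have expectation zero in $\sigma$,
because $\cR(\sigma_{EZ})=\sigma_{EVZ}$.  By calibration,
$\abs{\Tr(\omega M_a^{\ot j})-M_a(U)^j}\le1/n$ for $j=1,2$.  It follows
that $\abs{\Tr(\omega Y^{\ot2})}\le3/n$.

Let $\overline Y$ be the average of $Y$ over $g:=\lfloor n/(2t)\rfloor$
disjoint groups of remaining sites.  Symmetry and Cauchy--Schwarz give
\begin{equation}
 \abs{\Tr(\omega'Y)}=\abs{\Tr(\omega\Pi\overline Y)}
 \le\sqrt{\Tr\bigl(\omega\overline Y^2\bigr)}
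 \le\sqrt{4/g+3/n}=O^*(R^{-6}).
 \label{eq:conserved}
\end{equation}

\medskip\noindent\textbf{Using stiffness.}
Choose $t$ remaining sites in each register, and let $x_i$ be one of the
chosen sites of register $i$.  On the chosen sites define
\[
 G:=(I-P)_{x_0}+\sum_ac_a\bigl(M_a-M_a(U)I\bigr)
 -\frac\kappa m\sum_{i=1}^mQ_{x_i}.
\]
Its norm is $O^*(1)$.  By \eqref{eq:stiff}, we have $G(U)=0$ and
$G(U')\le0$ near $U$.  Lemma~\ref{lem:stability} and \eqref{eq:filtered}
give
\[
 \Tr(\omega'G)\le O^*\bigl(q^{-3/2}+n^{-1/2}\bigr)=O^*(R^{-6}).
\]
Also $\Tr(\omega'Q_{x_i})\le\beta_i$.  Combining this with
\eqref{eq:defects} and \eqref{eq:conserved}, we obtain
\[
 \Tr\bigl(\omega'(I-P)_{x_0}\bigr)\le\frac{9\kappa\log d}{R^5}+O^*(R^{-6}).
\]
Let $\Pi_j$ project onto the event that $\Pi$ holds and exactly $j$
remaining sites of register $0$ lie in the range of $I-P$.  Register $0$
has $L+k\le2R^5k$ sites, so
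\begin{equation}
 \log d\,\sum_jj\Tr(\omega\Pi_j)\le18\epsilon k+O^*(k/R).
 \label{eq:count}
\end{equation}

\medskip\noindent\textbf{The output has little entropy.}
Pinch $\omega_y$ by the projectors $I-\Pi,\Pi_0,\ldots,\Pi_{L+k}$.  This
does not decrease its entropy.  The block of $I-\Pi$ has rank at most
$d^k$, because $\omega_y$ does.  The block of $\Pi_j$ has rank at most
\[
 (L+k+1)^K\cdot d^j\cdot d^{mn}.
\]
The three factors bound the dimensions of a symmetric power of the range
of $P$, of the $j$th symmetric power of its complement, and of $Z$.
Averaging over $y$ and using \eqref{eq:rejection} and \eqref{eq:count}
gives
\begin{align}
 \E_yS(\omega_y)
 &\le(K+1)\log(L+k+2)+mn\log d\notag\\
 &\quad+\log d\,\Bigl(k\Tr\bigl(\omega(I-\Pi)\bigr)
 +\sum_jj\Tr(\omega\Pi_j)\Bigr)
 \le19\epsilon k.
 \label{eq:entropy-upper}
\end{align}

\medskip\noindent\textbf{The hypothesis has little entropy.}
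Data processing gives
$S(\omega_y\|\sigma_{EVZ})\le S(\Psi_{EZ}\|\sigma_{EZ})$.  Since
$\Psi_{EZ}$ is pure, this rearranges to
\[
 S(\omega_y)\ge\Tr(\Psi_{EZ}\log\sigma_{EZ})-\Tr(\omega_y\log\sigma_{EVZ}).
\]
The average of the right side is the expectation of (T3) in $\Psi$.  The
expectation of (T3) in $\sigma$ is $S(V|EZ)_\sigma$.  Calibration and
\eqref{eq:entropy-upper} imply $S(V|EZ)_\sigma\le20\epsilon k$.

By strong subadditivity and symmetry, the entropy of a site of register
$0$, conditioned on $Z$ and the preceding sites, is nonincreasing in its
position.  Each site after $V$ therefore contributes at most $20\epsilon$.
Bounding all other sites by $\log d$ gives
\[
 S(\sigma)\le\bigl(2R^{18}+m(n+1)\bigr)\log d+20\epsilon N\le21\epsilon N.
\]
Finally, calibration for (T4) gives
$S(\Psi\|\sigma)=-\Tr(\Psi\log\sigma)\le22\epsilon N$.
\end{proof}

\subsection{Finishing the proof}

\begin{lemma}[Decoding a tensor power]
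\label{lem:decode}
Let $d$ be a power of two, and let a state $\zeta$ on $(\C^d)^{\ot N}$
satisfy $S(\ketbra u^{\ot N}\|\zeta)\le\delta N$.  There are $j<N$ and
stabilizer states $x_1,\ldots,x_j$ such that, after postselecting the
first $j$ sites on them, the state $\tau$ of the next site satisfies
$\bra u\tau\ket u\ge1-\sqrt{24\delta}$.
\end{lemma}

\begin{proof}
Measure every site with the POVM whose elements are equal multiples of the
stabilizer projectors.  Write $p_\tau$ for its outcome distribution on a
state $\tau$, and $p_u$ for the distribution on $\ketbra u$.  By data
processing and the classical chain rule, some history gives a conditional
state $\tau$ with $S(p_u\|p_\tau)\le\delta$.  Hence
$\sum_x(\sqrt{p_u(x)}-\sqrt{p_\tau(x)})^2\le\delta$.

Put $\varphi(x):=(d+1)\abs{\braket xu}^2$.  By Fact~\ref{fact:design},
every state $\tau'$ satisfies
\[
 \sum_xp_{\tau'}(x)\varphi(x)=1+\bra u\tau'\ket u,
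 \qquad
 \sum_xp_{\tau'}(x)\varphi(x)^2\le6.
\]
Cauchy--Schwarz now gives
\[
 1-\bra u\tau\ket u=\sum_x(p_u-p_\tau)\varphi
 \le\sqrt\delta\Bigl(\sum_x2(p_u+p_\tau)\varphi^2\Bigr)^{1/2}
 \le\sqrt{24\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stiff}]
Take a calibrated hypothesis from Lemma~\ref{lem:calibration}, and let
$\sigma_0$ be its marginal on register $0$.  Embed $\cH_0$ in a space whose
dimension is a power of two and at most $2d$.  Compute a rational density
matrix $\zeta\succeq\sigma_0/2$ by approximating the equal mixture of
$\sigma_0$ and the maximally mixed state.
Proposition~\ref{prop:entropy}, data processing, and operator monotonicity
of the logarithm give
\[
 S\bigl(\ketbra{u_0}^{\ot N}\big\|\zeta\bigr)
 \le22\epsilon N+\log2\le23\epsilon N.
\]
Append to the hints the history from Lemma~\ref{lem:decode}, which takes
$O(N\log^2d)$ bits.  The conditional state has fidelity at least
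$1-24\sqrt\epsilon$ with $u_0$.  Compressing it to $\cH_0$ and normalizing
does not reduce this fidelity.  Strings that do not describe a valid
computation are assigned a fixed state.
\end{proof}

\section{Argmax centering}
\label{sec:center}

We now prove Theorem~\ref{thm:main}.  First we choose an extremal family
of witnesses in the basin.  Then we show that the eigenvectors of its
average output are stiff when their eigenvalues are not too small.

\subsection{The argmax center}

Fix $w_0$ and an integer $s\ge1$, and put $\lambda:=\eta/4$.  For
$\mathbf w=(w_1,\ldots,w_s)$, define
\[
 \bar\rho(\mathbf w):=\frac1s\sum_{i=1}^s\rho(w_i),
 \qquad
 \Phi(\mathbf w):=\frac1s\sum_{i=1}^sf(w_i)
 -\lambda\norm{\bar\rho(\mathbf w)}_2^2.
\]
The basin is compact.  Choose
\[
 \mathbf w\in\operatorname*{arg\,max}_{\cB_\eta(w_0)^s}\Phi,
\]
and call $\bar\rho:=\bar\rho(\mathbf w)$ the \emph{center}.  As
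in~\cite{JWX26}, the maximizer is used only in the analysis.

\begin{lemma}[Stability of the center]
\label{lem:center}
Every $\mathbf w'$ sufficiently close to $\mathbf w$ satisfies
\[
 \norm{\bar\rho(\mathbf w')-\bar\rho}_2^2
 \le\frac{\Phi(\mathbf w)-\Phi(\mathbf w')}\lambda
 +\frac1{s^2}\sum_{i=1}^s\norm{\rho(w_i')-\rho(w_i)}_2^2.
\]
\end{lemma}

\begin{proof}
The terms of $\norm{\bar\rho}_2^2$ that involve $w_i$ sum to a number in
$[0,2/s]$.  Comparing $\mathbf w$ with the family in which $w_0$ replaces
$w_i$ therefore gives $f(w_i)\ge f(w_0)-2\lambda>f(w_0)-\eta$.  So the
basin contains a neighborhood of each $w_i$.

Put $\Delta_i:=\rho(w_i')-\rho(w_i)$ and $\Delta:=s^{-1}\sum_i\Delta_i$.
Replacing only $w_i$ by $w_i'$ cannot increase $\Phi$, so
\[
 \frac{f(w_i')-f(w_i)}s-\frac{2\lambda}s\Tr(\bar\rho\Delta_i)
 \le\frac\lambda{s^2}\norm{\Delta_i}_2^2.
\]
The left sides sum to
$\Phi(\mathbf w')-\Phi(\mathbf w)+\lambda\norm\Delta_2^2$.
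\end{proof}

\subsection{Eigenvectors of the center are stiff}

Form configurations $U=u_0\ot w_1\ot\cdots\ot w_s$, with $u_0$ in the
output space and one further register for each factor of each witness.
Thus $m=ps$.  Consider the functions
\begin{align*}
 M_1(U)&:=\frac1s\sum_if(w_i),&
 M_2(U)&:=\Tr\bar\rho(\mathbf w)^2,\\
 M_3(U)&:=\bra{u_0}\bar\rho(\mathbf w)\ket{u_0},&
 M_4(U)&:=\bra{u_0}\bar\rho(\mathbf w)^2\ket{u_0}.
\end{align*}
Each is the expectation of a Hermitian operator of norm at most one on
$2t$ sites of each register.  Indeed, applying $\Lambda$ to a uniformly
chosen witness is a channel with output $\bar\rho(\mathbf w)$.  Run it on
two disjoint groups of sites.  Then $M_2$ and $M_3$ are expectations of
swaps, and $M_4$ is the expectation of the Hermitian part of a $3$-cycle.
These operators depend only on the verifier and on $s$.

\begin{lemma}
\label{lem:eigenvector}
If $\bar\rho u_0=\mu u_0$ with $\norm{u_0}=1$ and $\mu>0$, then
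$u_0\ot w_1\ot\cdots\ot w_s$ is $(K,\kappa)$-stiff for
\[
 K=\frac{32}{\eta\mu^2},\qquad\kappa=\frac{32tp}{s\mu^2}.
\]
\end{lemma}

\begin{proof}
Let $P$ be the spectral projector of $\bar\rho$ for $[\mu/2,1]$.  Its rank
is at most $2/\mu$.  For $U'$ near $U$, write
$\bar\rho':=\bar\rho(\mathbf w')$.  Then
\[
 \frac\mu2\norm{(I-P)u_0'}\le\norm{(\bar\rho-\mu)u_0'}
 \le\norm{(\bar\rho'-\mu)u_0'}+\norm{\bar\rho'-\bar\rho}_2,
\]
and hence
\begin{equation}
 \norm{(I-P)u_0'}^2\le\frac8{\mu^2}
 \Bigl(\norm{(\bar\rho'-\mu)u_0'}^2+\norm{\bar\rho'-\bar\rho}_2^2\Bigr).
 \label{eq:eigen}
\end{equation}
Since $M_3(U)=\mu$ and $M_4(U)=\mu^2$, the first term in parentheses is
\[
 \bigl(M_4(U')-M_4(U)\bigr)-2\mu\bigl(M_3(U')-M_3(U)\bigr).
\]
For the second term, contractivity of the trace norm gives
\[
 \norm{\rho(w_i')-\rho(w_i)}_2^2
 \le4\bigl(1-\abs{\braket{w_i}{w_i'}}^{2t}\bigr).
\]
This is at most $4t$ times the sum of $1-\abs{\braket{u_j}{u_j'}}^2$ over
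the $p$ registers $j$ of $w_i$.  Since $\Phi=M_1-\lambda M_2$,
Lemma~\ref{lem:center} bounds the second term by
\[
 \frac{M_1(U)-M_1(U')}\lambda-\bigl(M_2(U)-M_2(U')\bigr)
 +\frac{4tp}s\cdot\frac1m\sum_{j=1}^m
 \bigl(1-\abs{\braket{u_j}{u_j'}}^2\bigr).
\]
Substitution in \eqref{eq:eigen} gives \eqref{eq:stiff}.
\end{proof}

\subsection{Completion of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\epsilon$ is rational.  Set
\[
 \mu_0:=\frac{\epsilon^2}9,\qquad
 \epsilon_0:=\Bigl(\frac{\mu_0}{48}\Bigr)^2,\qquad
 s:=\Bigl\lceil\frac{32tp\log^2d}{\epsilon_0\mu_0^2}\Bigr\rceil.
\]
Apply Theorem~\ref{thm:stiff} to $M_1,\ldots,M_4$, with accuracy
$\epsilon_0$ and $K=32/(\eta\mu_0^2)$.  The resulting list does not depend
on $w_0$.

Write the center as $\bar\rho=\sum_j\mu_j\ketbra{v_j}$.  By
Lemma~\ref{lem:eigenvector}, each $v_j$ with $\mu_j\ge\mu_0$ has a listed
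state $\tau_j$ satisfying
\[
 \norm{\tau_j-\ketbra{v_j}}_2^2
 \le2\bigl(1-\bra{v_j}\tau_j\ket{v_j}\bigr)
 \le48\sqrt{\epsilon_0}=\epsilon^2/9.
\]
There are at most $1/\mu_0$ such indices.  Round their eigenvalues down to
multiples $\widehat\mu_j$ of $\epsilon\mu_0/3$, and put
$X:=\sum_{\mu_j\ge\mu_0}\widehat\mu_j\tau_j$.  Dropping the small
eigenvalues costs at most $\sqrt{\mu_0}=\epsilon/3$ in Hilbert--Schmidt
norm.  Replacing the eigenvectors and rounding the eigenvalues each cost
at most $\epsilon/3$ more.

The final list consists of all combinations of at most $1/\mu_0$ listed
states, with nonnegative weights on this grid that sum to at most one.  It
is succinct and contains $X$.
\end{proof}

\begin{remark}[Size of the list]
\label{rem:size}
Gross, Nezami, and Walter~\cite{GNW21} gave a six-copy test that accepts
qubit stabilizer states with certainty.  It rejects states at any fixed
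positive distance from them with probability bounded below independently
of $d$.  Use this test with $p=1$ and $t=6$, and let $\Lambda$ output one
copy.  Distinct stabilizer states have fidelity at most $1/2$.  For a
small constant $\eta$, connectedness therefore confines the basin of each
one to a small ball around it.  For a small constant $\epsilon$, each
basin needs its own matrix.  Thus any list as in Theorem~\ref{thm:main}
has $\exp(\Omega(\log^2d))$ members for this verifier.
\end{remark}

\section{Applications of the succinct list}

For a uniform polynomial-size circuit, the entries of $M$ and of the Choi
matrix of $\Lambda$ can be approximated to exponentially small error in
polynomial space.  With inverse-polynomial $\eta$ and $\epsilon$, the
entries of each $X_a$ are then computable in polynomial space from $a$.

\subsection{State synthesis}
\label{sec:synthesis}

\begin{proof}[Proof of Theorem~\ref{thm:synthesis}]
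We may assume $\theta>\epsilon$.  Let $\Lambda$ run the circuit.  It
returns the output register on acceptance, and an additional orthogonal
flag vector $\bot$ on rejection.  Let $w_0$ be accepted with probability at
least $\alpha$.  Apply Theorem~\ref{thm:main} with
$\eta:=(\alpha-\beta)/2$ and accuracy $\epsilon':=\epsilon\eta/2$.

Every witness in the basin is accepted with probability at least
$\beta+\eta$.  The center $\bar\rho$ therefore satisfies
\[
 A:=1-\bra\bot\bar\rho\ket\bot\ge\eta,
 \qquad
 \bra{\psi_n}\bar\rho\ket{\psi_n}\ge\theta A.
\]
The advice names a listed matrix $X$ within $\epsilon'$ of $\bar\rho$.  Let
$X'$ be its compression to the complement of $\bot$.  Since $\Tr X\le1$, we
have $\Tr X'\le1-\bra\bot X\ket\bot\le A+\epsilon'$.  Thus
$\tau_n:=X'/\Tr X'$ satisfies
\[
 \bra{\psi_n}\tau_n\ket{\psi_n}\ge\frac{\theta A-\epsilon'}{A+\epsilon'}
 \ge\theta-\frac{2\epsilon'}\eta=\theta-\epsilon.\qedhere
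\]
\end{proof}

\subsection{Extracting assignments}
\label{sec:extraction}

\begin{proof}[Proof of Theorem~\ref{thm:extraction}]
Use the list with accuracy $\delta$.  For each $X$ on it, let
$x_{i,b}:=\bra{i,b}X\ket{i,b}$, and let $\widehat z_i$ be a bit that
maximizes $x_{i,b}$.  Accept if some $\widehat z$ violates less than a
fraction $\gamma$ of the constraints.  This takes polynomial space and
never accepts a no-instance.

For a satisfiable instance, some $X$ has
$\bra{\psi_z}X\ket{\psi_z}\ge1-2\delta$.  Let
$\cI:=\{i:\widehat z_i\ne z_i\}$.  For $i\in\cI$ we have
$x_{i,z_i}\le(x_{i,0}+x_{i,1})/2$.  Positivity of $X$, Cauchy--Schwarz, and
$\Tr X\le1$ give
\[
 1-2\delta\le\Bigl(\sum_i\sqrt{\pi_ix_{i,z_i}}\Bigr)^2\le1-\frac{\pi(\cI)}2.
\]
So $\widehat z$ violates at most a fraction
$q\pi(\cI)\le4q\delta<\gamma$ of the constraints.
\end{proof}

\subsection{Best Separable State with one anchored factor}
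\label{sec:bss}

\begin{proof}[Proof of Theorem~\ref{thm:bss}]
Write $h:=h_{\SEP}(M)$, and assume $h>0$.  Decreasing $\eta$ preserves the
hypothesis, so assume $\eta\le\epsilon^2/64$.  Let $\Lambda$ output the
first factor, and use the list with accuracy $\epsilon/8$.

For each listed $X$, compute a unit vector $\widehat x$ whose Rayleigh
quotient is within $\epsilon/8$ of $\norm X_\infty$.  Then optimize the
second factor, to within $\epsilon/4$, by another eigenvector computation.
Return the best product vector found.

For the matrix $X$ that approximates the center of the optimal basin, we
have $\bra{\widehat x}\bar\rho\ket{\widehat x}\ge\theta-3\epsilon/8$.  Some
$x\ot y$ in the basin therefore has
$\abs{\braket{\widehat x}x}^2\ge\theta-3\epsilon/8$.  The operator
$G:=(I\ot\bra y)M(I\ot\ket y)$ satisfies $0\preceq G\preceq hI$ and
$\bra xG\ket x\ge h-\eta$.  Hence $\norm{(hI-G)x}^2\le h\eta$, and
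\[
 \sqrt{h\bra{\widehat x}G\ket{\widehat x}}
 \ge\abs{\bra{\widehat x}G\ket x}
 \ge h\abs{\braket{\widehat x}x}-\sqrt{h\eta}.
\]
It follows that
$\bra{\widehat x}G\ket{\widehat x}\ge\theta h-3\epsilon/8-2\sqrt\eta$.  The
returned value is at least $\theta h-\epsilon$.
\end{proof}

\section{A dimension-free exchangeable Hilbert--Schmidt de Finetti theorem}
\label{sec:hs}

We condition on successive sites, as in Raghavendra and Tan~\cite{RT12}
and Brand\~ao and Harrow~\cite{BH13}.  The potential is the purity of one
site, whose range does not depend on $d$.

\begin{proof}[Proof of Theorem~\ref{thm:hs}]
Consider an exchangeable state on at least two sites, and put
$\Delta:=\rho^{(2)}-\rho^{(1)}\ot\rho^{(1)}$.  Write
$\Delta=\sum_aE_a\ot X_a$, where $(E_a)$ is a Hermitian orthonormal basis.
Each $X_a$ is Hermitian and traceless.

Measure the second site with the POVM $\ketbra g$, where $g$ is a standard
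complex Gaussian vector.  The outcome has density
$p(g)=\bra g\rho^{(1)}\ket g$ with respect to the Gaussian measure.  The
conditional state of the first site is $\rho^{(1)}+\Delta_g/p(g)$, where
$\Delta_g:=\sum_a\bra gX_a\ket gE_a$.  Wick's formula gives
\begin{align*}
 \E\norm{\Delta_g}_2^2&=\sum_a\Tr X_a^2=\norm\Delta_2^2,\\
 \E\,p(g)\norm{\Delta_g}_2^2
 &=\sum_a\bigl(\Tr X_a^2+2\Tr(\rho^{(1)}X_a^2)\bigr)\le3\norm\Delta_2^2.
\end{align*}
Since $\E\Delta_g=0$, the expected purity of the first site increases by
$\E[\norm{\Delta_g}_2^2/p(g)]$.  By Cauchy--Schwarz this is at least
$\norm\Delta_2^2/3$.

The unmeasured sites remain exchangeable, so we can perform $N-1$ such
steps.  Purity lies in $[0,1]$.  Hence, before some step, the average of
$\norm\Delta_2^2$ over histories is at most $3/(N-1)$.  Let $\mu$ be the
law of the conditional one-site state at that moment.  Convexity of the
norm completes the proof.
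\end{proof}

The rate is optimal when $d$ may grow.  The bosonic states
in~\cite[Appendix~B.2]{JWX26} have two-site marginals at Hilbert--Schmidt
distance $\Omega(N^{-1/2})$ from all separable states.

\appendix

\section{Working in polynomial space}
\label{app:space}

We verify the space bound used in Section~\ref{sec:stiff}.  Represent all
operators on the full tensor product of the sites, whose dimension is
$2^{\poly(R)}$.  The projectors onto the symmetric subspaces are averages
of permutation matrices and have rational entries.

Sums, partial traces, and iterated products of rational matrices have
uniform circuits of depth polylogarithmic in their size.  They are
therefore computable in polylogarithmic space~\cite{Bor77}.  For matrices
whose dimension and bit length are $2^{\poly(R)}$, this is space
$\poly(R)$.  The same principle is used in~\cite{JJUW11}.

Given $H$, one round of Lemma~\ref{lem:calibration} needs three further
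operations.  Each can be performed to error $2^{-\poly(R)}$, for any
prescribed polynomial.
\begin{enumerate}
\item Since $\norm H_\infty\le\poly(R)$, a truncated Taylor series gives
$e^H$, and hence $\sigma$.
\item Let $\tau$ be a marginal of $\sigma$, with known support projector
$\Pi_\tau$.  Its nonzero eigenvalues lie in $[D^{-2},1]$.  So
$2^{\poly(R)}$ terms of $-\sum_{j\ge1}(\Pi_\tau-\tau)^j/j$ give $\log\tau$.
Complex powers are obtained as $\Pi_\tau\exp(z\log\tau)$.
\item The density of $y$ has exponential tails, and the integrands have
derivative at most $2^{\poly(R)}$.  A Riemann sum with $2^{\poly(R)}$ nodes
in $\abs y\le\poly(R)$ gives $\cR^\dagger$.
\end{enumerate}
Round the resulting test to $\poly(R)$ bits per entry, take its Hermitian
part, and compress it to $\cK$.  This defines $\widetilde O$.

Errors do not accumulate between rounds.  The matrix $H$ is an exact
rational combination of the earlier matrices $\widetilde O$, and the next
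test is defined from that exact $H$.  There are $\poly(R)$ rounds.
Recomputing each input bit of a round on demand makes the space
requirements add, so the total is $\poly(R)$.

The decoding step approximates one more matrix, $\zeta$.  It then uses
exact rational arithmetic, since stabilizer projectors have Gaussian
rational entries and can be enumerated in space $\poly(\log d)$.  The
input operators enter only through the tests (T2), so approximations of
their entries to $\poly(R)$ bits suffice.

\end{document}
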